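\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Online transmission with hard deadlines for energy harvesting nodes: the price in bandwidth and storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission strategies for an energy harvesting node with a finite battery, a finite data buffer and hard deadlines are known when all arrivals are given beforehand. We study what it costs to give up this knowledge. Time is slotted, the channel is static with any convex power-rate function, and packets are due in their order of arrival, at most $\Delta$ slots after they arrive. The arrivals are otherwise arbitrary. We construct an online policy that meets every deadline and drops no data whenever the offline problem is feasible. It harvests no additional energy. It uses $s\ge e$ times the bandwidth and $\log_s\Delta+4$ times the battery and buffer. For any integer $k\ge1$, a second policy uses $k$ times the storage and $O(k\Delta^{1/k})$ times the bandwidth. Conversely, no bandwidth factor below $e$ works for all power-rate functions, even with unlimited storage. On the Gaussian channel, with a fixed offline battery and a large enough buffer, both policies have the optimal order as $\Delta\to\infty$: a fixed bandwidth factor requires a storage factor $\Omega(\log\Delta)$, and a fixed storage factor $\kappa$ requires a bandwidth factor $\Omega(\Delta^{1/\lfloor\kappa\rfloor})$.
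\end{abstract}

\section{Introduction}

A transmitter saves energy by sending slowly, and deadlines limit how slowly it may send \cite{uysal,zafer}. Energy harvesting adds two more limits. Energy cannot be spent before it is collected, and it is lost if it finds the battery full. A node that hurries may lack energy later. A node that waits may lose energy in an overflow, or may have to clear a backlog at a very high power. Which risk matters depends on the future arrivals.

The \emph{offline} approach assumes that these arrivals are known. Yang and Ulukus \cite{yang} minimized the completion time with data arrivals and an unlimited battery. Tutuncuoglu and Yener \cite{tutuncuoglu} treated a finite battery with all the data present at the start. Gregori and Payar\'o \cite{gregori} combined data arrivals, a finite battery and Quality of Service (QoS) constraints, such as deadlines or a finite buffer. They observed that the problem may then be infeasible, and they solved it by mapping the energy constraints to the data domain, one epoch at a time. They motivated the offline solution as a step towards an \emph{online} strategy, which sees only the past.

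The known online guarantees cover parts of this model. With arbitrary arrivals, an unlimited battery and no deadlines, the optimal competitive ratio for the completion time is $2$ \cite{vaze,zheng}, also when data arrive over time \cite{rezaee}. Finite storage has been treated for random arrivals and long-run objectives \cite{srivastava,shaviv}. Hard deadlines appear in \cite{moser}, where the energy of a task does not depend on its speed and the optimal scheduler needs the future harvest. They also appear in \cite{bcp}, which gives a constant competitive ratio for the recharge rate when that rate is constant, the battery is unlimited and the power is a fixed power of the speed. Without harvesting, Bansal, Kimbrel and Pruhs \cite{bkp} proved that $e$ is the optimal competitive ratio for the peak speed. On the Gaussian channel, extra energy alone cannot replace knowledge of the future: the competitive ratio for energy is unbounded when the number of packets is unknown \cite[Remark 1]{deshmukh}.

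We know of no online guarantee for the model of \cite{gregori} as a whole. A hard QoS constraint is either met or violated, so we use resource augmentation \cite{kp}. We ask how much more bandwidth and storage an online node needs in order to succeed whenever the offline node does, \emph{with the same harvested energy}. We consider slotted time, a static channel, and deadlines that follow the order of arrival and allow a delay of at most $\Delta$ slots. The contributions are the following.
\begin{itemize}
\item For every convex power-rate function, $s\ge e$ times the bandwidth and $\log_s\Delta+4$ times the battery and buffer suffice (Theorem \ref{T:log}). The transmission also ends at most $\lceil2(\Delta-1)/s\rceil$ slots after the minimum offline completion time.
\item For every such function and every integer $k\ge1$, $k$ times the storage and $O(k\Delta^{1/k})$ times the bandwidth suffice (Theorem \ref{T:fixed}).
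\item On the Gaussian channel, with a fixed offline battery and a large enough buffer, both results have the optimal order in $\Delta$ (Theorem \ref{T:gauss} and Corollary \ref{C:law}). In particular, the bandwidth factor needed with a fixed storage factor $\kappa$ is $\Theta(\Delta^{1/\lfloor\kappa\rfloor})$.
\item No bandwidth factor below $e$ works for all power-rate functions, whatever the storage (Theorem \ref{T:e}).
\end{itemize}

Section \ref{S:problem} states the problem. Section \ref{S:prop} replaces the energy constraints by a corridor in the data domain that can be computed causally. Section \ref{S:policy} constructs the two policies, and Section \ref{S:results} gives the converses and the resulting trade-off. Section \ref{S:concl} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{S:problem}

Arrivals occur at the times $t=0,1,2,\dots$, and slot $t\ge1$ is the interval $(t-1,t]$. Sending $r$ units of data in one slot takes energy $g(r)$. The power-rate function $g:[0,\infty)\to[0,\infty)$ is convex and increasing, with $g(0)=0$. Data are infinitely divisible, and $x^+=\max\{x,0\}$. We fix a battery capacity $C\in(0,\infty)$, a buffer size $\beta\in(0,\infty]$ and an integer delay bound $\Delta\ge1$.

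\begin{definition}[Instance]
An instance consists of the energies $E_t\ge0$ harvested at the times $t$, where $E_0$ includes the initial charge, and of finitely many data packets. A packet that arrives at time $d$ carries a deadline in $\{d+1,\dots,d+\Delta\}$. Deadlines are nondecreasing in the order of arrival, and data are sent in that order. We write $A_t$ for the data that have arrived by time $t$, with $A_{-1}=0$, and $Q_t$ for the data that are due by time $t$.
\end{definition}

Observe that $Q_{t+\Delta}\ge A_t$.

\begin{definition}[Node]
For $s\ge1$ and $\kappa\in[1,\infty]$, the $(s,\kappa)$-node has power-rate function $s\,g(r/s)$, battery capacity $\kappa C$ and buffer size $\kappa\beta$. The $(1,1)$-node is the \emph{reference node}.
\end{definition}

The function $s\,g(r/s)$ is the cost of splitting the rate $r$ over $s$ copies of the channel, that is, over $s$ times the bandwidth. For the Gaussian channel in normalized units, $g(r)=e^r-1$, it equals $s(e^{r/s}-1)$. No bandwidth lowers the energy per unit of data below $g'(0)$.

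\begin{definition}[Valid Departure Curve]
A departure curve is a nondecreasing sequence $D_t$ with $D_0=0$ and rates $r_t=D_t-D_{t-1}$. For the $(s,\kappa)$-node, it spends the energy $P_t=s\,g(r_t/s)$ in slot $t$, and the battery level is
\begin{equation}\label{E:battery}
B_0=\min\{E_0,\kappa C\},\qquad B_t=\min\{B_{t-1}-P_t+E_t,\ \kappa C\}.
\end{equation}
The curve is \emph{valid} if it satisfies energy causality, data causality and the QoS constraints:
\begin{equation}\label{E:valid}
P_t\le B_{t-1}\quad(t\ge1),\qquad \max\{Q_t,\,A_t-\kappa\beta\}\le D_t\le A_{t-1}\quad(t\ge0).
\end{equation}
An instance is \emph{feasible} if the reference node has a valid curve. The earliest time at which such a curve can have sent all the data is denoted by $T^\star$.
\end{definition}

For the reference node, this is the problem of \cite{gregori} with events on a time grid, ordered deadlines and a buffer constraint. By convexity, nothing is lost by keeping the rate constant within a slot.

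\begin{definition}[Reliable Policy]
An online policy knows $g,C,\beta,\Delta$ and chooses $r_t$ as a function of the arrivals at the times $0,\dots,t-1$, including their deadlines. It is \emph{$(s,\kappa)$-reliable} if, on every feasible instance, its departure curve is valid for the $(s,\kappa)$-node.
\end{definition}

\begin{problem}
Determine the pairs $(s,\kappa)$ for which a reliable policy exists.
\end{problem}

A valid curve stays valid when $s$ or $\kappa$ increases. We write $\En(u,t)=\sum_{i=u+1}^tP_i$ for the energy spent between the times $u$ and $t$.

\section{Properties of feasible instances}\label{S:prop}

Throughout this section the instance is feasible. The lemmas are proved in Appendix \ref{A:lemmas}.

\subsection{Causal mapping of the constraints into the data domain}

The mapping in \cite{gregori} holds within one epoch and starts from a known point of the optimal curve. An online node does not know that point. We therefore keep a whole interval $[L_t,U_t]$ of candidate values of $D_t$. We also keep the least energy $K_t(x)$ that reaches each candidate, and a counterpart $S_t$ of the accumulated battery of \cite{gregori}.

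Set $L_0=U_0=0$, $K_0\equiv0$ and $S_0=\min\{E_0,C\}$. For $t\ge1$, define in this order
\begin{align}
K_t(x)&=\min_{L_{t-1}\le z\le U_{t-1}}\big[K_{t-1}(z)+g((x-z)^+)\big],\qquad x\ge0,\label{E:K}\\
U_t&=\max\{x\le A_{t-1}:K_t(x)\le S_{t-1}\},\label{E:U}\\
S_t&=\min\{S_{t-1}+E_t,\ K_t(U_t)+C\},\label{E:S}\\
L_t&=\min\big\{x\ge\max\{L_{t-1},Q_t,A_t-\beta\}:K_t(x)\ge S_t-C\big\}.\label{E:L}
\end{align}
Both $L_{t-1}$ and $U_t$ are known at time $t-1$. Each $K_t$ is continuous and nondecreasing. Hence, for $x\ge L_{t-1}$, one may restrict \eqref{E:K} to $z\le x$. It follows that $K_t(x)$ is the least energy $\sum_ig(x_i-x_{i-1})$ of a \emph{corridor path} to $(t,x)$, by which we mean a sequence $0=x_0\le\dots\le x_t=x$ with $L_i\le x_i\le U_i$ for $i<t$.

\begin{lemma}\label{L:corridor}
The recursion is well defined, $L_t$ and $U_t$ are nondecreasing, and
\begin{equation}\label{E:order}
\max\{Q_t,A_t-\beta\}\le L_t\le U_t\le A_{t-1}.
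\end{equation}
Every valid curve of the reference node satisfies $D_t\le U_t$.
\end{lemma}

The corridor is narrow in both domains. Indeed, \eqref{E:U}, \eqref{E:L} and \eqref{E:order} give, for $0\le u<t$,
\begin{equation}\label{E:width}
K_t(U_t)-K_u(L_u)\le S_{t-1}-S_u+C,\qquad U_t-L_{t-1}\le\beta .
\end{equation}
For $u=t-1$ the first bound equals $C$. The next lemma is the test that we apply to the online battery.

\begin{lemma}\label{L:test}
The $(s,\kappa)$-node satisfies energy causality if, for all $0\le u<t$,
\begin{equation}\label{E:test}
\En(0,t)\le S_{t-1}\qquad\text{and}\qquad \En(u,t)\le S_{t-1}-S_u+\kappa C .
\end{equation}
\end{lemma}

\subsection{Decomposition into rate levels}

Let $\nu$ be the measure on $[0,\infty)$ such that $\nu([0,\lambda])$ is the right derivative of $g$ at $\lambda$. Then
\begin{equation}\label{E:layers}
s\,g(r/s)=\int(r-s\lambda)^+\dd\nu(\lambda).
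\end{equation}
Energy can therefore be controlled one level $\lambda$ at a time.

For each $\lambda\ge0$, consider a fictitious transmitter that advances at rate $\lambda$, stops at the upper side of the corridor, and is pushed forward by the lower side. Its position before the push at time $t$, the push, and the total push are
\begin{equation}\label{E:y}
y_t(\lambda)=\min\big\{U_t,\ \max\{y_{t-1}(\lambda),L_{t-1}\}+\lambda\big\},\qquad
p_t=(L_t-y_t)^+,\qquad \Pi_t=\sum_{i=0}^tp_i,
\end{equation}
with $y_0=0$ and $\Pi_{-1}=0$. The deadlines already announced make some future pushes certain. To count them as well, define
\begin{align}
J_t(\lambda)&=\max_{T\ge t}\big[\min\{Q_T,U_t\}-\lambda(T-t)\big],\label{E:J}\\
\Phi_t&=\Pi_{t-1}+(J_t-y_t)^+,\qquad \varphi_t=\Phi_t-\Phi_{t-1}.\label{E:Phi}
\end{align}
Thus $J_t(\lambda)$ is the position needed at time $t$ to deliver the first $U_t$ units on time at rate $\lambda$. Since $U_t\le A_{t-1}$ and the deadlines are ordered, $\min\{Q_T,U_t\}$ is known at time $t-1$ for every $T$. Hence $\varphi_t$ is known at time $t-1$.

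All these functions of $\lambda$ are continuous and piecewise linear with finitely many pieces. The function $y_t$ is nondecreasing, while $p_t$ and $(J_t-y_t)^+$ are nonincreasing. The functions $\Pi_t$, $\Phi_t$ and $U_t-y_t$ vanish for $\lambda\ge U_t$. At level zero,
\begin{equation}\label{E:zero}
y_t(0)=L_{t-1},\qquad \Pi_t(0)=L_t,\qquad \Phi_t(0)=U_t,
\end{equation}
where $L_{-1}=0$.

The following formula is a form of the classical fact that one path through a corridor minimizes all convex costs at once \cite{salehi,zafer}.

\begin{lemma}\label{L:layer}
For $L_{t-1}\le x\le U_t$, we have $K_t(x)=\int[\Pi_{t-1}+(x-y_t)^+]\dd\nu$. Consequently,
\begin{equation}\label{E:three}
\int\Pi_t\dd\nu\ge S_t-C,\qquad \int(U_t-y_t)\dd\nu\le C,\qquad \int\Phi_{t+1}\dd\nu\le S_t\qquad(t\ge0).
\end{equation}
\end{lemma}

A \emph{staircase} is a sequence $0\le\mu_1\le\mu_2\le\cdots$. The next two lemmas bound the increments $\varphi_t$ along a staircase.

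\begin{lemma}\label{L:incr}
We have $\varphi_t\ge0$. For every staircase and all $0\le j<t\le T$,
\begin{equation}\label{E:incr}
\sum_{i=j+1}^t\varphi_i(\mu_i)\ge\min\{U_t,Q_T\}-U_j-\mu_t(T-j).
\end{equation}
\end{lemma}

\begin{lemma}\label{L:e}
For every staircase,
\begin{align}
\sum_{i=1}^k\varphi_i(\mu_i)+e\sum_{i=1}^T\mu_i&\ge\min\{U_k,Q_T\},&&0\le k\le T,\label{E:ea}\\
\sum_{i=1}^u\varphi_i(\mu_i)+e\sum_{i=1}^v\mu_i&\ge U_u-\mu_u(u-v+2\Delta-2),&&0\le v\le u,\ u\ge1.\label{E:eb}
\end{align}
\end{lemma}

The constant $e$ enters through an average over windows that are $e$ times as long as the time left to the deadline. These windows are taken from \cite{bkp}.

\section{Online data departure curve construction}\label{S:policy}

\subsection{A policy for fixed bandwidth}

The first policy has the closed form
\begin{equation}\label{E:policy}
D_t=\min_{0\le\mu_1\le\dots\le\mu_t}\ \sum_{i=1}^t\big[s\mu_i+\varphi_i(\mu_i)\big].
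\end{equation}
It is online because $\varphi_1,\dots,\varphi_t$ are known at time $t-1$. It can be updated recursively. Let $M_t(\lambda)$ be the minimum in \eqref{E:policy} under the further condition $\mu_t\le\lambda$. Then $M_0\equiv0$,
\begin{equation}\label{E:M}
M_t(\lambda)=\min_{0\le\mu\le\lambda}\big[M_{t-1}(\mu)+s\mu+\varphi_t(\mu)\big],
\end{equation}
and $M_t(\lambda)=D_t$ for all $\lambda\ge U_t$.

The policy treats $\Phi_t(\lambda)$ as an allowance for transmitting above the rate $s\lambda$. Allowance that has been granted but not yet used corresponds to energy that the battery must hold. The main step of the analysis shows that this energy fits in one reference battery for each of the time scales $1,s,s^2,\dots$ up to the delay bound, plus one more.

\begin{theorem}\label{T:log}
Let $g,C,\beta,\Delta$ be as in Section \ref{S:problem}, let $s\ge e$, and put
\begin{equation}\label{E:m}
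m=\Big\lceil\log_s\frac{2\Delta}{s-1}\Big\rceil^+ .
\end{equation}
The policy \eqref{E:policy} is $(s,m+2)$-reliable, and hence $(s,\log_s\Delta+4)$-reliable. On a feasible instance, it has sent all the data by time $T^\star+\lceil2(\Delta-1)/s\rceil$.
\end{theorem}
\begin{proof}
See Appendix \ref{A:policies}.
\end{proof}

\subsection{A policy for fixed storage}

When the storage factor is a small integer $k$, each battery changes the exponent of the bandwidth, and Theorem \ref{T:log} uses one battery too many. The second policy removes this loss. Put $\sigma=\lceil\Delta^{1/k}\rceil$.

Label the data by their position $x>0$ in the stream, and call $x$ a bit. Define
\[
a(x)=\min\{t:U_t\ge x\}-1,\qquad b(x)=\min\{t:L_t\ge x\},\qquad q(x)=\min\{t:Q_t\ge x\}.
\]
These functions are nondecreasing, and \eqref{E:order} gives $a<b\le q\le a+\Delta$. The values $a(x)$ and $q(x)$ are known at time $a(x)$, and $b(x)$ is known at time $b(x)$.

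Each bit has a counter that starts at $0$, grows in continuous time, and stops when it reaches $1$. Until then, its speed is the sum of the speeds given by the following rules.
\begin{itemize}
\item[R1:] Speed $3/(q-a)$ during the middle third of $[a,q]$.
\item[R2:] Speed $\sigma^{1-k}$ during $[a,a+\sigma^{k-1}]$.
\item[R3:] For each $j\in\{1,\dots,k-1\}$ with $b-a\le\sigma^j$, speed $\sigma^{1-j}$ during $[b,b+\sigma^{j-1}]$.
\end{itemize}
The policy sets $D_t$ equal to the integral over $x$ of the counters at time $t$. This value is known at time $t-1$. The counters only determine the rate, and the actual data leave in their order of arrival. Rule R1 borrows the idea of serving ordered jobs in the middle of their windows, which is used in \cite{cms}.

\begin{theorem}\label{T:fixed}
Let $g,C,\beta,\Delta$ be as in Section \ref{S:problem}, and let $k\ge1$ be an integer. The policy R1--R3 is $(s,k)$-reliable for
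\[
s=k\big(\lceil\Delta^{1/k}\rceil+1\big)+6 .
\]
On a feasible instance, it has sent all the data by time $T^\star+\lceil\Delta^{1/k}\rceil^{k-1}-1$.
\end{theorem}
\begin{proof}
See Appendix \ref{A:policies}.
\end{proof}

\section{Results on the bandwidth--storage trade-off}\label{S:results}

Table \ref{Tab:num} evaluates the storage factor of Theorem \ref{T:log}. We now show that its growth with $\Delta$ cannot be avoided. Both converses are proved in Appendix \ref{A:converse}.

\begin{table}[h]
\centering
\caption{Storage factor $m+2$ guaranteed by Theorem \ref{T:log}.}\label{Tab:num}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\Delta=10^2$ & $\Delta=10^4$ & $\Delta=10^6$\\ \hline
$s=e$ & 7 & 12 & 16\\
$s=4$ & 6 & 9 & 12\\
$s=10$ & 4 & 6 & 8\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{T:gauss}
Let $g(r)=e^r-1$ and $\beta\ge C$. Let $m,n\ge1$ and $\rho\ge4$ be integers with $n\rho^m\le\Delta$. If an $(s,\kappa)$-reliable policy exists, then
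\begin{equation}\label{E:converse}
\kappa\ge m+1-m\sqrt{2s/\rho}-2C/n .
\end{equation}
\end{theorem}

\begin{theorem}\label{T:e}
For every $s\in[1,e)$ there are $g$, $C$ and $\Delta$ such that, with $\beta=\infty$, no policy is $(s,\infty)$-reliable.
\end{theorem}

Each converse uses finitely many instances, so it also applies to randomized policies that must succeed with probability one.

Let $s^\star(\kappa,\Delta)$ be the infimum of the $s$ for which an $(s,\kappa)$-reliable policy exists, and define $\kappa^\star(s,\Delta)$ in the same way.

\begin{corollary}\label{C:law}
Let $g(r)=e^r-1$, fix $C$ and $\beta\ge C$, and let $\Delta\to\infty$.
\begin{itemize}
\item[(i)] For fixed $\kappa\in[1,\infty)$, we have $s^\star(\kappa,\Delta)=\Theta(\Delta^{1/\lfloor\kappa\rfloor})$.
\item[(ii)] For fixed $s\ge e$, we have $\kappa^\star(s,\Delta)=\Theta(\log\Delta)$. More precisely,
\[
\frac{\ln s-1/2}{\ln\lceil8s\ln^2s\rceil}\le\liminf_{\Delta\to\infty}\frac{\kappa^\star(s,\Delta)}{\log_s\Delta}\le\limsup_{\Delta\to\infty}\frac{\kappa^\star(s,\Delta)}{\log_s\Delta}\le1,
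\]
and the left-hand side tends to $1$ as $s\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are Theorem \ref{T:fixed} with $k=\lfloor\kappa\rfloor$, and Theorem \ref{T:log}.

For the lower bound in (i), put $m=\lfloor\kappa\rfloor$, $\delta=m+1-\kappa>0$, $n=\lceil4C/\delta\rceil$ and $\rho=\lfloor(\Delta/n)^{1/m}\rfloor$. For large $\Delta$, \eqref{E:converse} gives $s\ge\delta^2\rho/(8m^2)$.

For (ii), put $n=1$, $\rho=\lceil8s\ln^2s\rceil$ and $m=\lfloor\log_\rho\Delta\rfloor$. Then \eqref{E:converse} gives $\kappa\ge m(1-1/(2\ln s))-2C$.
\end{proof}

Thus an online Gaussian node with the offline battery needs a bandwidth factor linear in $\Delta$. Any fixed enlargement short of doubling leaves it linear. Doubling the storage lowers it to order $\sqrt\Delta$, and tripling the storage lowers it to order $\Delta^{1/3}$.

\section{Conclusion}\label{S:concl}

For slotted transmission over a static channel with ordered deadlines, bandwidth and storage can replace knowledge of the future, with no additional energy and no missed deadline. A bandwidth factor $e$ and a storage factor $\ln\Delta+4$ suffice for every convex power-rate function, and $e$ is the smallest bandwidth factor that works for all of them. On the Gaussian channel, Corollary \ref{C:law} gives the order of each resource when the other is fixed.

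Some questions remain open. Theorem \ref{T:e} uses a specially chosen $g$, so the Gaussian channel with ample storage may need a factor smaller than $e$. The instances in both converses leave the offline node no spare energy, and an energy margin may change the trade-off. Fading and deadlines out of arrival order are not covered.

\appendices

\section{}\label{A:lemmas}

\subsection*{Proof of Lemma \ref{L:corridor}}
Fix a valid curve $D$ of the reference node. We prove the lemma by induction on $t$, together with
\begin{equation}\label{E:ind}
K_t(U_t)\le S_t,\qquad B_t\le S_t-K_t(\max\{D_t,L_t\}).
\end{equation}
The case $t=0$ follows from the definitions and \eqref{E:valid}. Assume all the claims at $t-1$.

We have $K_t(U_{t-1})\le K_{t-1}(U_{t-1})\le S_{t-1}$ and $U_{t-1}\le A_{t-1}$. So $U_t$ exists and $U_t\ge U_{t-1}$. From $K_t(U_t)\le S_{t-1}$ and \eqref{E:S} we get $K_t(U_t)\le S_t$.

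Put $x=\max\{D_t,L_{t-1}\}\le A_{t-1}$. The point $z=\max\{D_{t-1},L_{t-1}\}$ lies in $[L_{t-1},U_{t-1}]$, and $0\le x-z\le r_t$. Hence
\begin{equation}\label{E:step}
K_t(x)\le K_{t-1}(z)+g(r_t)\le S_{t-1}-\big(B_{t-1}-g(r_t)\big)\le S_{t-1},
\end{equation}
which gives $D_t\le x\le U_t$. Let $\ell=\max\{L_{t-1},Q_t,A_t-\beta\}$. Validity gives $\ell\le x\le U_t$. Since $K_t(U_t)\ge S_t-C$, the point $L_t$ exists and \eqref{E:order} holds.

Finally, \eqref{E:step} and $K_t(x)\le K_t(U_t)$ give
\[
B_t\le\min\{S_{t-1}+E_t-K_t(x),\,C\}\le S_t-K_t(x).
\]
If $x\ge L_t$, then $x=\max\{D_t,L_t\}$ and \eqref{E:ind} follows. If $x<L_t$, then $L_t>\ell$, so $K_t(L_t)=S_t-C$ by continuity. The second part of \eqref{E:ind} then reads $B_t\le C$, which is true. \qed

\subsection*{Proof of Lemma \ref{L:test}}
Unrolling \eqref{E:battery} gives
\[
B_{t-1}-P_t=\min\Big\{\sum_{i=0}^{t-1}E_i-\En(0,t),\ \min_{0\le u<t}\Big[\kappa C+\sum_{i=u+1}^{t-1}E_i-\En(u,t)\Big]\Big\}.
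\]
Since $S_0\le E_0$ and $S_i-S_{i-1}\le E_i$, every term is nonnegative under \eqref{E:test}. \qed

\subsection*{Proof of Lemma \ref{L:layer}}
The formula is trivial for $t=0$. Assume it for $t-1$, and put $\bar y=\max\{y_{t-1},L_{t-1}\}$. This function is continuous and nondecreasing, takes values in $[L_{t-1},U_{t-1}]$, and has $\bar y(0)=L_{t-1}$.

For $z\in[L_{t-1},U_{t-1}]$ we have $(z-y_{t-1})^+=p_{t-1}+(z-\bar y)^+$. By \eqref{E:layers},
\begin{align*}
K_{t-1}(z)+g((x-z)^+)&=\int\big[\Pi_{t-1}+(z-\bar y)^++(x-z-\lambda)^+\big]\dd\nu\\
&\ge\int\big[\Pi_{t-1}+(x-\bar y-\lambda)^+\big]\dd\nu .
\end{align*}
Since $x\ge L_{t-1}$, some $\lambda_0\ge0$ satisfies $\bar y(\lambda_0)+\lambda_0=x$. For $z=\bar y(\lambda_0)$, the numbers $z-\bar y(\lambda)$ and $x-z-\lambda=\lambda_0-\lambda$ never have opposite signs, so equality holds. Since $x\le U_t$, we have $(x-\bar y-\lambda)^+=(x-y_t)^+$. This proves the formula.

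Taking $x=L_t$ gives $\int\Pi_t\dd\nu=K_t(L_t)\ge S_t-C$. For $t\ge1$, taking $x=U_t$ gives
\[
\int(U_t-y_t)\dd\nu=K_t(U_t)-K_{t-1}(L_{t-1})\le C,
\]
and for $t=0$ this integral is zero. Lastly, $J_t\le U_t$ gives $\int\Phi_t\dd\nu\le K_t(U_t)\le S_{t-1}$ for $t\ge1$. \qed

\subsection*{Proof of Lemma \ref{L:incr}}
Put $N_t=\max\{L_{t-1},J_t-\lambda\}$. Since $J_t\le U_t$, \eqref{E:y} gives
\[
p_{t-1}+(J_t-y_t)^+=(L_{t-1}-y_{t-1})^++\big(J_t-\lambda-\max\{y_{t-1},L_{t-1}\}\big)^+=(N_t-y_{t-1})^+ .
\]
In the maximum that defines $J_{t-1}$, the term $T=t-1$ is at most $L_{t-1}$, and every other term is at most $J_t-\lambda$. Thus $N_t\ge J_{t-1}$, and
\begin{equation}\label{E:phi}
\varphi_t=(N_t-y_{t-1})^+-(J_{t-1}-y_{t-1})^+=\big(N_t-\max\{J_{t-1},y_{t-1}\}\big)^+\ge0 .
\end{equation}

Now restart the recursion \eqref{E:y} at time $j$ from $\hat y_j\equiv U_j$, and set
\[
\hat\Phi_i=\sum_{l=j}^{i-1}(L_l-\hat y_l)^++(J_i-\hat y_i)^+,\qquad i\ge j .
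\]
Then $\hat\Phi_j\equiv0$, and each $\hat\Phi_i$ is nonincreasing in $\lambda$. The increments of $\hat\Phi$ are given by \eqref{E:phi} with $\hat y$ in place of $y$. Since $\hat y_i\ge y_i$ for $i\ge j$, they are at most those of $\Phi$. Using $\hat\Phi_i(\mu_{i+1})\le\hat\Phi_i(\mu_i)$, we obtain
\[
\sum_{i=j+1}^t\varphi_i(\mu_i)\ge\sum_{i=j+1}^t\big[\hat\Phi_i(\mu_i)-\hat\Phi_{i-1}(\mu_i)\big]\ge\hat\Phi_t(\mu_t).
\]
The recursion also gives $\hat y_t\le U_j+\lambda(t-j)+\sum_{l=j}^{t-1}(L_l-\hat y_l)^+$. Therefore
\[
\hat\Phi_t(\lambda)\ge J_t(\lambda)-U_j-\lambda(t-j)\ge\min\{U_t,Q_T\}-U_j-\lambda(T-j).
\]
Taking $\lambda=\mu_t$ proves \eqref{E:incr}. \qed

\subsection*{Proof of Lemma \ref{L:e}}
Let $H_i=\min\{U_i,Q_T\}$. Put $\xi_i=H_i-H_{i-1}-\varphi_i(\mu_i)$ for $1\le i\le k$, and $\xi_i=0$ for $k<i\le T$. We claim that
\begin{equation}\label{E:xi}
\sum_{i=j+1}^t\xi_i\le\mu_t(T-j),\qquad0\le j<t\le T .
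\end{equation}
Suppose first that $t\le k$. If $U_j\le Q_T$, this is \eqref{E:incr}. Otherwise $H_t=H_j$ and the sum is nonpositive. The case $t>k$ follows because the added terms vanish and $\mu$ is nonnegative and nondecreasing.

For a non-integer $\tau\in(0,T)$, consider the indices $i\ge1$ with $T-e(T-\tau)\le i-1\le\tau$. This set is either empty or equal to $\{j+1,\dots,\lceil\tau\rceil\}$ with $T-j\le e(T-\tau)$. By \eqref{E:xi}, the sum of $\xi_i$ over it is at most $e(T-\tau)\mu_{\lceil\tau\rceil}$.

Divide by $T-\tau$ and integrate over $\tau$. The index $i$ is counted exactly when $T-\tau$ lies between $(T-i+1)/e$ and $T-i+1$, so its total weight is $\ln e=1$. Hence $\sum_i\xi_i\le e\sum_{i=1}^T\mu_i$, which is \eqref{E:ea}.

For \eqref{E:eb}, put $k=(v-\Delta+1)^+\le v$. Then $U_k\le A_{k-1}\le Q_v$, so \eqref{E:ea} gives
\[
\sum_{i=1}^k\varphi_i(\mu_i)+e\sum_{i=1}^v\mu_i\ge U_k .
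\]
Also $U_u\le Q_{u-1+\Delta}$, so \eqref{E:incr} gives
\[
\sum_{i=k+1}^u\varphi_i(\mu_i)\ge U_u-U_k-\mu_u(u-1+\Delta-k),
\]
which is trivial if $k=u$. Add the two bounds and use $k\ge v-\Delta+1$. \qed

\section{}\label{A:policies}

\subsection*{Proof of Theorem \ref{T:log}}

\emph{Part 1 (Data causality, deadlines and completion time).}
All the terms in \eqref{E:policy} are nonnegative, so $D_t$ is nondecreasing. The zero staircase and \eqref{E:zero} give
\[
D_t\le M_t(0)=U_t\le A_{t-1}.
\]
Since $s\ge e$, \eqref{E:ea} with $k=T=t$ gives $D_t\ge Q_t$.

Let $n=\lceil2(\Delta-1)/s\rceil$ and $t\ge1$. By \eqref{E:eb} with $u=v=t$, every staircase of length $t+n$ has a value of at least $U_t-\mu_t(2\Delta-2)+sn\mu_t\ge U_t$ in \eqref{E:policy}. Thus $D_{t+n}\ge U_t$. By Lemma \ref{L:corridor}, $U_{T^\star}$ is the total amount of data, which proves the bound on the completion time.

\emph{Part 2 (The allowance is respected).}
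Put $c_t(\lambda)=M_t(\lambda)-D_t\ge0$. We claim that
\begin{equation}\label{E:credit}
c_t(\lambda)+(r_t-s\lambda)^+\le c_{t-1}(\lambda)+\varphi_t(\lambda).
\end{equation}
If $r_t\ge s\lambda$, take $\mu=\lambda$ in \eqref{E:M}. If $r_t<s\lambda$, note that a minimizer in \eqref{E:policy} satisfies $D_t\ge D_{t-1}+s\mu_t$. Then $\mu_t<\lambda$, so $c_t(\lambda)=0$ and the left-hand side of \eqref{E:credit} vanishes.

Put $Z_u=\Phi_u-c_u$. Summing \eqref{E:credit} over the slots $u+1,\dots,t$ and using \eqref{E:layers} gives
\begin{equation}\label{E:spent}
\En(u,t)\le\int(\Phi_t-Z_u)\dd\nu .
\end{equation}
Since $Z_0=0$, \eqref{E:three} yields $\En(0,t)\le S_{t-1}$. It remains to bound $Z_u$ from below.

\emph{Part 3 (Each level has a short memory).}
Fix $u\ge0$. Let $h>0$ avoid the finitely many breakpoints of the piecewise linear functions $y_i,p_i,\Phi_i,M_i$ with $i\le u$. Primes denote derivatives at $h$.

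Let $v\le u$ be the largest index with $M_v'=0$. It exists because $M_0\equiv0$. For $v<i\le u$, the function $M_i$ is strictly decreasing near $h$, so the minimum in \eqref{E:M} is attained at $\mu=\lambda$ for all $\lambda$ near $h$. For such $\lambda$,
\begin{equation}\label{E:run}
M_u(\lambda)=M_v(\lambda)+s(u-v)\lambda+\Phi_u(\lambda)-\Phi_v(\lambda).
\end{equation}
Differentiating gives
\begin{equation}\label{E:Zprime}
-Z_u'=-\Phi_v'+s(u-v).
\end{equation}

Suppose that $v<u$. Take a staircase that attains $M_v(h)$, and continue it with $\mu_i=h$ for $v<i\le u$. By \eqref{E:run}, \eqref{E:eb} and $s\ge e$,
\[
U_u=M_u(0)\ge M_u(h)\ge U_u-h(u-v+2\Delta-2)+sh(u-v).
\]
Therefore
\begin{equation}\label{E:age}
u-v\le\frac{2\Delta-2}{s-1}<s^m .
\end{equation}

\emph{Part 4 (One corridor width for each time scale).}
Define the times $w_0=u$ and $w_j=(u-\lfloor s^j\rfloor)^+$ for $1\le j\le m$. They do not depend on $h$. One of them, which we call $w$, satisfies
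\begin{equation}\label{E:w}
w\le v\qquad\text{and}\qquad u-w\le s(u-v).
\end{equation}
Indeed, if $v=u$, take $w_0$. Otherwise take $w_j$ for the least $j\ge1$ with $u-v\le s^j$. Then $j\le m$ by \eqref{E:age}, and $u-v\le\lfloor s^j\rfloor\le s(u-v)$.

The function $\bar y_i=y_i+p_i=\max\{y_i,L_i\}$ is nondecreasing, and \eqref{E:y} gives $y_{i+1}'\le\bar y_i'+1$. Iterating from $w$ to $u$,
\begin{equation}\label{E:slope}
0\le\bar y_u'\le y_w'+(u-w)+\Pi_u'-\Pi_{w-1}' .
\end{equation}
Since $w\le v$, the difference $\Phi_v-\Pi_{w-1}$ is a sum of nonincreasing functions. Combining this fact with \eqref{E:Zprime}, \eqref{E:w} and \eqref{E:slope} gives
\[
-Z_u'\ge-\Pi_{w-1}'+(u-w)\ge-\Pi_u'-y_w'\ge-\Pi_u'-\sum_{j=0}^my_{w_j}' .
\]
This holds for all but finitely many $h>0$. So the continuous piecewise linear function $Z_u-\Pi_u+\sum_j(U_{w_j}-y_{w_j})$ is nonincreasing. It vanishes for $\lambda\ge U_u$, and hence
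\begin{equation}\label{E:key}
Z_u(\lambda)\ge\Pi_u(\lambda)-\sum_{j=0}^m\big(U_{w_j}-y_{w_j}(\lambda)\big)\qquad\text{for all }\lambda\ge0 .
\end{equation}

\emph{Part 5 (Battery and buffer).}
Inserting \eqref{E:key} in \eqref{E:spent} and using \eqref{E:three},
\[
\En(u,t)\le S_{t-1}-(S_u-C)+(m+1)C .
\]
By Lemma \ref{L:test}, energy causality holds with $\kappa=m+2$.

At $\lambda=0$ we have $Z_u(0)=D_u$. Then \eqref{E:key}, \eqref{E:zero}, \eqref{E:width} and \eqref{E:order} give
\[
D_u\ge L_u-(m+1)\beta\ge A_u-(m+2)\beta ,
\]
which is the buffer constraint. Finally, $2/(s-1)<s$ gives $m+2\le\log_s\Delta+4$. \qed

\subsection*{Proof of Theorem \ref{T:fixed}}

\emph{Part 1 (Data causality, deadlines and completion time).}
A counter does not move before $a(x)$, and $a(x)<t$ is equivalent to $x\le U_t$. So $D_t\le U_t\le A_{t-1}$. Rule R1 completes the counter by $q(x)$, so $D_t\ge Q_t$. Every bit has $a(x)\le T^\star-1$ by Lemma \ref{L:corridor}, so R2 gives the completion time.

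\emph{Part 2 (Unfinished counters).}
Fix an integer $u\ge0$. For $1\le j\le k-1$, put $w_j=u+1-\sigma^{j-1}$ and
\[
G_j=\{x:a(x)\le w_j-1,\ b(x)\ge w_j\}.
\]
This set equals $(L_{w_j-1},U_{w_j}]$ if $w_j\ge1$, and is empty otherwise. We claim that every bit $x\le U_u$ whose counter is unfinished at time $u$ lies in some $G_j$.

Such a bit has $1\le u-a<\sigma^{k-1}$ by R2, so $k\ge2$. If $b\ge u$, it lies in $G_1$. Otherwise $b-a<\sigma^{k-1}$. Let $j\le k-1$ be the least positive integer with $b-a\le\sigma^j$. By R3, $1\le u-b<\sigma^{j-1}$. Hence $b\ge w_j$ and $j\ge2$. The minimality of $j$ then gives $a<b-\sigma^{j-1}<w_j-1$, which proves the claim.

By \eqref{E:width}, each $G_j$ has length at most $\beta$. Thus $D_u\ge U_u-\sum_j|G_j|\ge A_u-k\beta$, which is the buffer constraint.

\emph{Part 3 (Assigning energy to bits).}
Fix $t>u$. Let $X$ be a least-energy corridor path to $(t,U_t)$, interpolated linearly within each slot. Let $Y(x)$ be the energy that $X$ spends on its first $x$ bits, where the energy of a slot is shared evenly among its bits. Then $Y(U_t)=K_t(U_t)$. For $0\le w\le t$ we claim that
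\begin{equation}\label{E:Y}
Y(L_w)\ge K_w(L_w),\qquad Y(U_w)\le K_w(U_w).
\end{equation}
Both bounds use $g(\eta r)\le\eta g(r)$ for $\eta\in[0,1]$.

For the first, the values $\min\{X(i),L_w\}$, $i\le w$, form a corridor path to $(w,L_w)$ with energy at most $Y(L_w)$. For the second, follow a least-energy corridor path to $(w,U_w)$, and continue with the values $\max\{X(i),U_w\}$. This is a corridor path to $(t,U_t)$ with energy at most $K_w(U_w)+Y(U_t)-Y(U_w)$. By the optimality of $X$, this energy is at least $Y(U_t)$.

By \eqref{E:Y} and \eqref{E:width}, the measure $\mathrm{d}Y$ gives mass at most $C$ to each $G_j$. It gives mass at most $S_{t-1}-S_u+C$ to $(L_u,U_t]$, and hence to $(U_u,U_t]$.

\emph{Part 4 (The policy spends no more than the assigned energy).}
Let $\theta(\tau,x)$ be the speed of counter $x$ at a time $\tau<t$. It vanishes for $x>U_t$. Let $\Omega$ be the set of non-integer $\omega\in(0,t)$ with $X'(\omega)>0$. If $\omega\in\Omega$ lies in slot $i$, then $L_{i-1}<X(\omega)\le U_i$. So the bit $x=X(\omega)$ satisfies $\omega\in[a,b]\subseteq[a,q]$. We claim that
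\begin{equation}\label{E:band}
\int_\Omega\theta(\tau,X(\omega))\dd\omega\le6+k(\sigma+1)=s .
\end{equation}
We bound the contribution of each rule by its largest speed times the length of an interval that contains the windows $[a,b]$ of all the bits it serves at time $\tau$.

For R1, choose a served bit whose window $[a_0,q_0]$ is shortest. Every served bit satisfies $\tau-a\le2(q-\tau)$ and $q-\tau\le2(\tau-a)$. An earlier bit has $q\le q_0$, and a later bit has $a\ge a_0$. Hence all the served windows $[a,q]$ lie in $[\tau-2(q_0-\tau),\,\tau+2(\tau-a_0)]$, which has length $2(q_0-a_0)$. The speeds are at most $3/(q_0-a_0)$, so R1 contributes at most $6$.

For R2, the windows lie in $[\tau-\sigma^{k-1},\tau+\sigma^k]$, because $\Delta\le\sigma^k$. For the $j$-th case of R3, they lie in $[\tau-\sigma^{j-1}-\sigma^j,\tau]$. Each of these $k$ contributions is at most $\sigma+1$. This proves \eqref{E:band}.

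The instantaneous rate is
\[
R(\tau)=\int\theta(\tau,x)\dd x=\int_\Omega\theta(\tau,X(\omega))X'(\omega)\dd\omega .
\]
By \eqref{E:band}, Jensen's inequality and $g(0)=0$,
\[
s\,g(R(\tau)/s)\le\int_\Omega\theta(\tau,X(\omega))\,g(X'(\omega))\dd\omega=\int\theta(\tau,x)\dd Y(x).
\]
The rate $r_i$ is the average of $R$ over slot $i$, and averaging does not increase the energy. Integrating over $\tau\in(u,t)$, we find that $\En(u,t)$ is at most the $\mathrm{d}Y$-mass of the bits $x\le U_t$ that are unfinished at time $u$.

For $u=0$ this gives $\En(0,t)\le K_t(U_t)\le S_{t-1}$. In general, Parts 2 and 3 give
\[
\En(u,t)\le(S_{t-1}-S_u+C)+(k-1)C .
\]
Lemma \ref{L:test} completes the proof. \qed

\section{}\label{A:converse}

In both proofs, $f=g^{-1}$ has the form $f(p)=p-\psi(p)$, with $\psi$ convex and increasing and $\psi(0)=0$. A slot in which the $(s,\kappa)$-node spends $P_t$ delivers $P_t-s\psi(P_t/s)$ units of data. Let the \emph{margin} $\Lambda$ of an instance be its total energy minus its total data. A valid curve delivers all the data, so
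\begin{equation}\label{E:loss}
\sum_ts\,\psi(P_t/s)+(\text{energy lost in overflows})\le\Lambda .
\end{equation}

\subsection*{Proof of Theorem \ref{T:gauss}}
Here $f(p)=\ln(1+p)$ and $\psi(p)=\int_0^pz/(1+z)\dd z$, so
\begin{equation}\label{E:psi}
\frac{p^2}{2(1+p)}\le\psi(p)\le\frac{p^2}2 .
\end{equation}

\emph{Part 1 (The instances).}
Put $\tau_i=n\rho^{m-i}$ for $0\le i\le m$. Let $T=\tau_0\le\Delta$, $t_0=0$ and $t_i=\tau_1+\dots+\tau_i<T/2$. The function $F(\tau)=\tau f(C/\tau)$ is increasing and concave with $F(0^+)=0$, and is therefore subadditive. Hence the numbers
\[
V_i=\sum_{j=1}^iF(\tau_j)+F(T-t_i),\qquad0\le i\le m,
\]
are nondecreasing. Put $V_{-1}=0$. In the instance $I_i$, energy $C$ and data $V_j-V_{j-1}$ arrive at each time $t_j$ with $j\le i$, and all the data are due at $T$.

Each $I_i$ is feasible. The reference node spends each energy packet evenly until the next one arrives, and the last one evenly until $T$. For $j<i$, it has sent $\sum_{l=1}^{j+1}F(\tau_l)\le V_j$ by time $t_{j+1}$, so data causality holds. Its backlog is largest at the times $t_j$, where it equals $F(T-t_j)\le C\le\beta$.

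By \eqref{E:psi} and $\rho\ge4$, the margin of $I_i$ satisfies
\[
\Lambda_i\le\frac{C^2}2\Big(\sum_{j=1}^i\frac1{\tau_j}+\frac2{\tau_0}\Big)\le\frac{C^2}{\tau_i}.
\]

\emph{Part 2 (The battery fills up).}
Run a reliable policy on $I_m$. For $i<m$, let $W_i$ be the energy that it spends in $(t_i,t_{i+1}]$. Up to time $t_{i+1}$ it acts exactly as on $I_i$. With $N=s\tau_{i+1}$, \eqref{E:loss}, convexity and \eqref{E:psi} give
\[
\frac{W_i^2}{2(N+W_i)}\le N\psi(W_i/N)\le\Lambda_i .
\]
Therefore
\[
W_i\le\sqrt{2N\Lambda_i}+2\Lambda_i\le C\sqrt{2s/\rho}+2C^2/\tau_i ,
\]
and so $\sum_{i<m}W_i\le mC\sqrt{2s/\rho}+C^2/n$. By \eqref{E:loss} applied to $I_m$, at most $C^2/n$ is lost in overflows.

By time $t_m$ the node has harvested $(m+1)C$, and it stores at most $\kappa C$. Thus
\[
(m+1)C\le\kappa C+mC\sqrt{2s/\rho}+2C^2/n,
\]
which is \eqref{E:converse}. \qed

\subsection*{Proof of Theorem \ref{T:e}}
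We use the harmonic arrival profile from the peak-speed lower bound of \cite{bkp}, with energy in the role of work.

\emph{Part 1 (The instances).}
Let $h_T=\sum_{l=1}^T1/l$ and $\varepsilon=1/8$. Since $s<e$, we can fix $T$ with $h_T>s(1+h_T/e)$. Then fix $\alpha\ge2$ so large that $T^{1/\alpha}\le2$ and
\begin{equation}\label{E:alpha}
h_T-T\varepsilon^{\alpha-1}>sT^{1/\alpha}(1+h_T/e).
\end{equation}
Let $\psi(p)=p^\alpha$ on $[0,1/4]$, continued by its tangent, whose slope is at most $1/2$. Then $f(p)=p-\psi(p)$ is concave, increasing and unbounded, so $g=f^{-1}$ is a power-rate function. Take $\Delta=T$, $C=\varepsilon h_T$ and $E_j=\varepsilon/(T-j)$ for $0\le j<T$.

Let $V_k$ be the largest amount that the reference node could send by time $T$ using only $E_0,\dots,E_{k-1}$, if data were always available. Then $0=V_0\le V_1\le\dots\le V_T$. For $1\le k\le T$, the instance $I_k$ has energy $E_j$ and data $V_{j+1}-V_j$ arriving at each time $j<k$, with all the data due at $T$. It is feasible, because a schedule that attains $V_k$ has sent at most $V_j=A_{j-1}$ by each time $j\le k$.

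Put
\[
\pi_k=\max_{0\le j<k}\frac{E_j+\dots+E_{k-1}}{T-j}.
\]
On $I_k$, consider the schedule that spends in each slot the smaller of $\pi_k$ and the battery level. Its residual energy at $T$ is $\max_{j<k}(E_j+\dots+E_{k-1}-\pi_k(T-j))^+=0$. Hence the margin of $I_k$ satisfies $\Lambda_k\le T\psi(\pi_k)$.

We have $\pi_T\le\varepsilon$. For $k<T$,
\[
\pi_k\le\max_{j<k}\frac{\varepsilon}{T-j}\ln\frac{T-j}{T-k}\le\frac{\varepsilon}{e(T-k)} .
\]
It follows that $\sum_k\pi_k\le\varepsilon(1+h_T/e)$. Also $T^{1/\alpha}\pi_k\le1/4$, so $\Lambda_k\le T\pi_k^\alpha=\psi(T^{1/\alpha}\pi_k)$.

\emph{Part 2 (The energy cannot be spent in time).}
Run a reliable policy on $I_T$. In slot $k$ it acts exactly as on $I_k$. By \eqref{E:loss} and $s\ge1$, we have $\psi(P_k/s)\le\Lambda_k$, and so $P_k\le sT^{1/\alpha}\pi_k$. The policy must deliver $V_T$ by time $T$, and a slot delivers at most as much data as the energy it spends. Therefore
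\[
\varepsilon h_T-T\varepsilon^\alpha\le V_T\le\sum_{k=1}^TP_k\le\varepsilon\,sT^{1/\alpha}(1+h_T/e),
\]
which contradicts \eqref{E:alpha}. \qed

\end{document}
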